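\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{observation}[thm]{Observation}
\newtheorem{defn}[thm]{Definition}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
\DeclareMathOperator{\sgn}{sgn}

\title{Learning Halfspaces from a Few Attributes per Example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner allowed to inspect only $D$ attributes of each example sees the target only through its low-order label correlations.
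Whether such a learner can learn halfspaces over the uniform Boolean cube from polynomially many examples
is a question going back to the 1990s.
We show that it cannot, for any fixed $D$:
reaching error $\epsilon$ takes $(1/\epsilon)^{\Omega(\log\log(1/\epsilon))}$ examples,
even if attributes are chosen adaptively and the classifier may abstain at a fixed cost.
The proof constructs two halfspaces that disagree often,
although all their correlations of order at most $D$ agree to superpolynomial precision.
The minimax abstaining classifier, run on single attributes,
matches the bound up to the constant in the exponent and a factor quadratic in the dimension.
\end{abstract}

\section{Introduction}

Suppose a hospital wants to learn a rule that diagnoses a disease from a weighted vote of many laboratory tests.
Each volunteer in its study eventually receives a correct diagnosis, but will sit through only two or three of the tests.
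No record is ever complete, and the hospital must piece the rule together from how small groups of tests correlate with the diagnosis.
It can compensate by enrolling more volunteers, and would like to know how many.

This is learning with \emph{restricted focus of attention} (RFA; \cite{BD98}),
in which the learner sees the label and $D$ attributes of its choice from each example.
Halfspaces under the uniform distribution on $\{\pm1\}^n$ are a basic test case.
By a theorem of Chow (\cite{C61}), a halfspace is determined by its mean and its correlations with the $n$ attributes,
so $D=1$ is enough given unlimited data.

The statistical question is whether $\mathrm{poly}(n,1/\epsilon)$ examples are enough for error $\epsilon$.
They are if the weights are polynomially bounded integers (\cite{BDJKS98}).
For general halfspaces, a sequence of papers (\cite{G06,S07,OS11,DDFS14}) reduced the sample size to
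$\mathrm{poly}(n)\,(1/\epsilon)^{O(\log^2(1/\epsilon))}$.
We know of no published superpolynomial lower bound on it, even for $D=1$.
Chow's theorem is known not to be polynomially stable (\cite{DDFS14}),
but that result compares a halfspace with an arbitrary bounded function, which the learner knows is not the target.
It also says nothing about a learner that sees a second attribute.

Our main contribution is a negative answer for every fixed $D$.
The number of examples needed is at least
$$ (1/\epsilon)^{a_D \log\log(1/\epsilon)} $$
for a constant $a_D>0$, as soon as $n\ge\log^2(1/\epsilon)$.\footnote{Throughout, $\log$ is to base two,
$\norm{\cdot}$ is the Euclidean norm, and $\sgn(0)=1$.}
In particular, error $1/n$ costs $n^{\Omega(\log\log n)}$ examples.

We obtain the upper bound through Balsubramani's analysis of abstaining (\cite{B16}).
That work solves a game between a classifier and an adversary who may choose any labels consistent with given correlations.
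The optimal classifier computes a linear score and abstains only where the score is small.
An RFA learner has information of just this kind, and the game's
solution is a learner that shows the exponent $\log\log(1/\epsilon)$ to be the right one.
We prove the lower bound by designing a zero-margin set,
which resembles the low-margin region where that learner abstains.

Section \ref{sec:setup} gives the setting and recalls the game.
Section \ref{sec:one} analyzes the game with one attribute per example.
Section \ref{sec:many} constructs the hard targets (Thm.~\ref{thm:pair}) and deduces the sample complexity (Thm.~\ref{thm:main}).
Section \ref{sec:disc} discusses earlier work and what remains open.
All proofs are in Appendix \ref{sec:proofs}.

\section{A Restricted-Attention Setting}
\label{sec:setup}

Examples $x$ are uniform on $\{\pm1\}^n$, and we write $\vx=(1,x_1,\dots,x_n)^\top$.
They are labeled by an unknown halfspace, that is, a function $f(x)=\sgn(\vx^\top\sigma)$ with $\sigma\in\RR^{n+1}$.
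For $T\subseteq[n]$ let $x_T=\prod_{i\in T}x_i$ and $\hat f(T)=\EE[f(x)x_T]$.

On each independent example, a \emph{$D$-RFA learner} receives the label and reads at most $D$ coordinates.
It may choose each coordinate using everything it has seen so far, including the current label.
Its computation is unrestricted.
It outputs a classifier $(p,g)$, which predicts $g(x)\in\{\pm1\}$ with probability $p(x)$
and otherwise abstains at cost $c\in(0,\frac12]$. The loss is
$$ \ell_c(p,g;f)=\EE\big[\,p(x)\mathbf{1}[g(x)\ne f(x)]+(1-p(x))\,c\,\big]. $$
For $c=\frac12$ this is the usual error rate of a randomized classifier.
Let $m_{D,c}(n,\epsilon)$ be the least number of examples with which some $D$-RFA learner
has loss at most $\epsilon$ with probability at least $2/3$, for every halfspace.

With $D=1$ the learner can form an estimate $\hat\vb$ of the correlation vector $\vb=\EE[f(x)\vx]$.
In the game of \cite{B16}, which builds on \cite{BF15},
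an adversary answers the classifier with any randomized labeling whose correlations are close to $\hat\vb$.
Lagrange duality turns this game into the minimization of a convex function,
and the allowed distance from $\hat\vb$ into a penalty in the dual norm.
We use the Euclidean version, with tolerance $\tau>0$.

\begin{defn}[after \cite{B16}]
The \textbf{abstaining potential} and the \textbf{slack function} are
$$ \Psi(s,c)=\abs{s}+2c\,[1-\abs{s}]_+ ,\qquad
\gamma(\sigma)=-\hat\vb^\top\sigma+\EE\,\Psi(\vx^\top\sigma,c)+\tau\norm{\sigma}. $$
The classifier with weights $\sigma$ is $p_\sigma(x)=\min(1,\abs{\vx^\top\sigma})$, $g_\sigma(x)=\sgn(\vx^\top\sigma)$.
\end{defn}

We need only the weak duality half of the solution. Define
\begin{equation}
\label{eq:V}
V(\tau)=\min_{\sigma\in\RR^{n+1}}\Big[\,\EE\,[1-f(x)\vx^\top\sigma]_+ +\tau\norm{\sigma}\,\Big].
\end{equation}

\begin{observation}
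\label{obs:weak}
If $\lVert\hat\vb-\vb\rVert<\tau$, then $\gamma$ has a minimizer $\hat\sigma$, and
$\ell_c(p_{\hat\sigma},g_{\hat\sigma};f)\le\frac12\gamma(\hat\sigma)\le V(\tau)$.
\end{observation}

\section{Abstaining with One Attribute}
\label{sec:one}

To use Obs.~\ref{obs:weak}, we must know how quickly $V(\tau)$ falls with $\tau$.
This is governed by the low-margin region, where the classifier may abstain.

\begin{lem}
\label{lem:slab}
Let $\sigma$ attain the minimum in \eqref{eq:V}, and let $\alpha=\Pr[\,\abs{\vx^\top\sigma}\le1\,]$.
Then $V(\tau)\le2\alpha$.
If moreover $\tau\le e^{-3}$ and $\alpha\ge2^{-k}$ for an integer $k\ge1$, then
$$ \norm{\sigma}\le\big(4400\,k^{3/2}\sqrt{\ln(1/\tau)}\big)^{k+1}. $$
\end{lem}

So a large value forces a heavy low-margin region, and a heavy low-margin region forces the optimal weights to be moderate.
Since $\norm{\sigma}$ bounds the slope of $V$, we can integrate from $\tau=0$.

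\begin{prop}
\label{prop:upper}
For all sufficiently large integers $k$, every halfspace in every dimension has $V(k^{-21k})\le2^{3-k}$.
\end{prop}

Thus correlations known to precision $\epsilon^{O(\log\log(1/\epsilon))}$ give loss $\epsilon$.
This learner looks wasteful in two ways.
It guards against labelings that are not halfspaces, and it never looks at two attributes together.
We show next that removing both restrictions can improve only the constant in the exponent.

\section{Predicting with Any Fixed Number of Attributes}
\label{sec:many}

\begin{thm}
\label{thm:pair}
For every $D\ge1$ there is a constant $C_D$ such that, for all sufficiently large $k$,
there are halfspaces $f^+,f^-$ on at most $5k^2$ variables with
$$ \Pr[f^+\ne f^-]>2^{-C_Dk}
\qquad\text{and}\qquad
\max_{|T|\le D}\big|\hat f^+(T)-\hat f^-(T)\big|\le k^{-k/3}. $$
\end{thm}

The construction uses a score with a heavy low-margin region (compare Lemma \ref{lem:slab}).
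We take an affine function $\Lambda$ whose zero set $S\subseteq\{\pm1\}^n$ has mass $2^{-O(k)}$,
and break the ties on $S$ in opposite ways:
\begin{equation}
\label{eq:pair}
f^\pm=\sgn(\Lambda\pm\eta\Delta).
\end{equation}
Here $\eta>0$ is tiny, and $\Delta$ is linear and nonzero on $S$.
We need $\sgn\Delta$ to be almost independent, on $S$, of any $D$ coordinates.

There are three obstacles.
The first is precision.
The game's adversary can play real-valued labels, but correlations of Boolean functions on $n$ variables are multiples of $2^{-n}$.
By Chow's theorem, no pair on $O(k)$ variables can therefore work.
The second is that correlations of every order up to $D$ must cancel.
The third is that $S$ must consist of \emph{all} the cube's points on a hyperplane, with equal weights.

\subsection{Building the Adversary}

In this subsection $D$ is fixed, $k$ is large, and constants in $O(\cdot)$ depend only on $D$.
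An integer vector is \emph{short} if its entries are $O(1)$.
A map is \emph{cheap} if it is computed by a fan-in-two Boolean circuit with $O(k)$ inputs and gates.
A \emph{seed} is a uniformly random element of a nonempty subset of $\{0,1\}^{O(k)}$ that has a cheap membership test.

Precision comes from one equation in many variables. Let $N=4k^2$, and let $u$ be uniform on the slice
$\cU=\{u\in\{\pm1\}^N:\sum_iu_i=0\}$, which has mass at least $1/(N+1)$.
For $0\le j\le k$ and $T\subseteq[N]$, put
$$ \psi_j(u)=\sum_{J\subseteq[2k],\;|J|=2j}u_J,\qquad \mu^T_j=\EE[\psi_j(u)\,u_T]. $$
The functions $\psi_j$ read only $2k$ bits, yet their expectations decay to $k^{-\Omega(k)}$.
The sequences $\mu^T=(\mu^T_0,\dots,\mu^T_k)$ also obey a single recurrence, whichever coordinates $T$ the learner reads.

\begin{lem}
\label{lem:rec}
Let $h=3D+1$. There is an integer matrix $M=(M_{ij})_{0\le i,j\le k}$ with nonzero diagonal and $M_{00}>0$,
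and with $M_{ij}=0$ unless $i\le j\le i+h$, such that
$$ \norm{M\mu^T}_\infty\le k^{-k/2}\qquad\text{for all }|T|\le D. $$
Its entries have magnitude $k^{O(1)}$, and each is computed from $i,j,k$ by $O(1)$ integer operations.
\end{lem}

The matrix $M$ is invertible but nearly singular.
Writing its entries in binary would take order $k\log k$ coordinates, which would cancel the whole gain.
Incidences between points and lines let us manage with $O(k)$.
The result is a random short vector, lying in a hyperplane, whose mean almost equals a lattice point off that hyperplane.

\begin{lem}
\label{lem:first}
There are a dimension $K=O(k)$, a vector $w\in\RR^K$, a coordinate vector $e_*$ with $w^\top e_*=1$,
a seed $\omega$ independent of $u$, and cheap maps $Z(\omega)\in\ZZ^K$ and $\xi(\omega,u_1,\dots,u_{2k})\in\{\pm1\}$,
such that $Z$ is always short and orthogonal to $w$, and
$$ \big\lVert\EE[(e_*-\xi Z)\,u_T]\big\rVert_\infty\le k^{-k/2}\qquad\text{for all }|T|\le D. $$
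\end{lem}

A step along $e_*$ changes the score given by $w$, while a step along $Z$ does not.
Lemma \ref{lem:first} says that first moments can barely tell these steps apart.
Adding $D$ independent copies of $Z$ and reweighting extends this to all moments up to order $D$.

\begin{lem}
\label{lem:all}
There are a cheap predicate $\cC(u_1,\dots,u_{2k},v,\omega)$, with $v\in\{\pm1\}^{O(k)}$ and $\omega\in\{0,1\}^{O(k)}$,
and a linear form $\Delta(v)$ with the following properties.
Let $\pi(u,v)$ be the number of $\omega$ that $\cC$ accepts together with $(u,v)$.
\begin{enumerate}
\item For every $u\in\cU$ there is a $v$ with $\pi(u,v)>0$, and $\Delta(v)\ne0$ for every such $v$.
\item Under the distribution on pairs $(u,v)$, $u\in\cU$, that is proportional to $\pi$,
$$ \big|\EE_\pi[\sgn(\Delta(v))\,u_T\,v_{T'}]\big|=O(k^{-k/2})\qquad\text{for all }|T|,|T'|\le D. $$
\end{enumerate}
\end{lem}

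It remains to turn this distribution into the uniform distribution on a hyperplane section.
A circuit is easily written as a system of linear equations in its wires.
But the wires would then be attributes, and the learner could read $\sgn\Delta$ from them.
We therefore split each wire into random shares, as in private circuits (\cite{ISW03}).

\begin{lem}
\label{lem:mask}
Let $\cC(y,\omega)$ be a cheap predicate, and let $\pi(y)$ be the number of $\omega$ accepted with $y$.
There is a system of affine equations with integer coefficients,
in $y$ and $O(k)$ further $\pm1$ variables $z$, such that:
\begin{enumerate}
\item For each $y$ there are exactly $K_0\,\pi(y)$ solutions $z$, where $K_0\ge1$ does not depend on $y$.
\item For each $|T|\le D$ there is a function $\phi_T$ of at most $|T|$ coordinates of $y$, with $\abs{\phi_T}\le1$,
such that the mean of $z_T$ over these solutions is $\phi_T(y)$ whenever $\pi(y)>0$.
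\end{enumerate}
\end{lem}

The new variables thus tell the learner no more than $D$ of the old ones would, and they cost only a factor $2^{-O(k)}$ in mass.
Merging all the equations into one gives $\Lambda$, and with it Thm.~\ref{thm:pair}.

\subsection{The Sample Complexity}

A learner that cannot distinguish $f^+$ from $f^-$ can do no better on $S$ than to abstain.
Together with Section \ref{sec:one}, this determines the exponent.

\begin{thm}
\label{thm:main}
Fix $D\ge1$ and $c\in(0,\frac12]$. There are a constant $a_D>0$ and an absolute constant $A$ such that,
for all sufficiently small $\epsilon$ and all $n\ge\log^2(1/\epsilon)$,
$$ (1/\epsilon)^{a_D\log\log(1/\epsilon)}\;\le\;m_{D,c}(n,\epsilon)\;\le\;n^2\,(1/\epsilon)^{A\log\log(1/\epsilon)}. $$
\end{thm}

The upper bound reads one attribute per example, chosen in advance.
For $c=\frac12$ the halfspace $g_{\hat\sigma}$ has error at most twice the loss of $(p_{\hat\sigma},g_{\hat\sigma})$.
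So the theorem also holds for learners that must output a halfspace.

\section{Related Work and Discussion}
\label{sec:disc}

\subsection{Related Work}

The RFA model is due to Ben-David and Dichterman (\cite{BD98}).
Birkendorf et al.\ (\cite{BDJKS98}) connected it to Chow's theorem,
and Goldberg (\cite{G06}) gave a quasipolynomial sample bound for all halfspaces.
The closest work to ours is that of De, Diakonikolas, Feldman and Servedio (\cite{DDFS14}).
They show that precision $\epsilon^{O(\log^2(1/\epsilon))}$ in $\vb$ identifies a halfspace among all bounded functions,
and that precision $\epsilon^{\Omega(\log\log(1/\epsilon))}$ can be needed for this.
The second statement rests on H{\aa}stad's halfspace with large weights (\cite{H94}).
Diakonikolas and Kane (\cite{DK19}) prove stability for polynomial threshold functions.
Missing attributes have also been studied when the data distribution is unknown (\cite{CSS11,BHK16}).
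A lower bound there may choose the distribution, whereas ours has only the target to work with.

Several of our tools are borrowed.
The game, potential and classifier of Section \ref{sec:setup} come from \cite{B16,BF15}.
Nearly singular matrices with bounded entries were constructed in \cite{H94,AV97},
and Lemma \ref{lem:first} exploits the same phenomenon.
Lemma \ref{lem:all} uses the symmetrization of \cite{MP69},
and its conclusion is an approximate form of bounded indistinguishability (\cite{BIVW16}).
Lemma \ref{lem:mask} combines the wire sharing of \cite{ISW03} with Tseitin's parity constraints on graphs (\cite{T68}).
The ancillary Lemma \ref{lem:lcd} uses standard ideas from Littlewood--Offord theory:
the Fourier method of \cite{H77}, dissociated sets as in \cite{TV09}, and near-integer multiples as in \cite{RV08}.
Such multiples are applied to Chow parameters in \cite{DK19}.

\subsection{Novelty and Extensions}

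The new result is Thm.~\ref{thm:pair}, with the sample lower bound that follows from it.
It goes beyond the instability result of \cite{DDFS14} in that both functions are halfspaces,
and their correlations agree up to any prescribed order.
Section \ref{sec:one} is included to show that the construction is sharp;
we make no priority claim for that upper bound.

Thm.~\ref{thm:pair} applies to any learner whose information about the labels consists of low-order correlations.
For instance, it applies to aggregating an ensemble from estimated error rates, as in \cite{B16},
when each member depends on at most $D$ attributes.
Unlabeled data cannot help, because the marginal distribution is already known.

Two quantitative questions remain.
We have not determined the best polynomial dependence on $n$.
Also, our constant $a_D$ decreases quickly with $D$,
so the proof does not identify how fast $D$ must grow with $1/\epsilon$ for polynomially many examples to suffice.

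\appendix

\section{Proofs and Ancillary Results}
\label{sec:proofs}

\subsection{Proofs for Sections \ref{sec:setup} and \ref{sec:one}}

For any vector $a$, the variable $\abs{\vx^\top a}$ has the law of $\abs{\sum_{i=0}^n\pm a_i}$ with independent uniform signs.
We use this without further comment.

\begin{proof}[Proof of Obs.~\ref{obs:weak}]
Consider an example with score $s=\vx^\top\sigma$.
The loss of $(p_\sigma,g_\sigma)$ there equals $\frac12(\Psi(s,c)-fs)$ if $\abs s\le1$, and is at most this otherwise.
Also $\Psi(s,c)-fs\le\max(\abs s,1)-fs\le2[1-fs]_+$.
Now
$$ \gamma(\sigma)=\EE[\Psi(s,c)-fs]+(\vb-\hat\vb)^\top\sigma+\tau\norm\sigma , $$
and the last two terms sum to between $(\tau-\lVert\hat\vb-\vb\rVert)\norm\sigma$ and $2\tau\norm\sigma$.
So $\gamma$ is coercive, and
$\ell_c(p_\sigma,g_\sigma;f)\le\frac12\gamma(\sigma)\le\EE[1-fs]_++\tau\norm\sigma$ for every $\sigma$.
Minimizing gives the claim.
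\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slab}]
If $\sigma=0$ then $V(\tau)=\alpha=1$ and both claims hold, so assume $\sigma\ne0$.
Write $s(x)=f(x)\vx^\top\sigma$.
By optimality there is a function $\lambda(x)\in[0,1]$, equal to $1$ where $s<1$ and to $0$ where $s>1$, with
\begin{equation}
\label{eq:kkt}
\EE[\lambda f\vx]=\tau\sigma/\norm\sigma .
\end{equation}
Hence $\EE[\lambda s]=\tau\norm\sigma$, and $V(\tau)=\EE[\lambda(1-s)]+\tau\norm\sigma=\EE\lambda\le\alpha+\Pr[s<-1]$.
Since $0\le\EE[\lambda s]\le\alpha-\Pr[s<-1]$, we get $V(\tau)\le2\alpha$.

Suppose the bound on $\norm\sigma$ fails, and put $\eta=1/(4\sqrt{\ln(1/\tau)})<1/6$.
Lemma \ref{lem:lcd} gives $t\in(0,\frac12]$ and a nonzero integer vector $z$ such that $r=t\sigma-z$ has norm at most $\eta$.
Then $z^\top\sigma/\norm\sigma\ge t\norm\sigma-\eta\ge\norm z-2\eta\ge\frac12$.
By \eqref{eq:kkt}, $\EE[\lambda f\vx^\top z]\ge\tau/2$.

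On the other hand, wherever $\lambda>0$ the integer $f\vx^\top z$ is at most $\frac12+\abs{\vx^\top r}$.
So it is nonpositive there unless $\abs{\vx^\top r}\ge\frac12$, in which case it is at most $2\abs{\vx^\top r}$.
The Cauchy--Schwarz and Hoeffding inequalities give
$$ \EE[\lambda f\vx^\top z]\le2\eta\sqrt{2e^{-1/(8\eta^2)}}=2\sqrt2\,\eta\tau<\tau/2, $$
a contradiction.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:upper}]
If $\sigma$ is optimal at $\tau$, then $V(2\tau)\le V(\tau)+\tau\norm\sigma\le2V(\tau)$.
Take $\tau=2^{-i}$ with $i\ge5$.
If $V(\tau)<2^{1-k}$, then $V(2\tau)<2^{2-k}$.
Otherwise $\alpha\ge2^{-k}$, and Lemma \ref{lem:slab} bounds $\norm\sigma$. In both cases
$$ V(2^{1-i})\le\max\{2^{2-k},V(2^{-i})\}+2^{-i}\big(4400\,k^{3/2}\sqrt i\big)^{k+1}. $$
Let $L=\lceil20k\log k\rceil$. For large $k$ and all $i>L$, the last term is at most $2^{-i/2}$.
Because $f$ is a halfspace, some $\sigma$ has $f\vx^\top\sigma\ge1$ everywhere, so $V(\tau)\to0$ as $\tau\to0$.
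Iterating gives $V(2^{-L})\le2^{2-k}+\sum_{i>L}2^{-i/2}\le2^{3-k}$.
Finally, $V$ is nondecreasing and $k^{-21k}\le2^{-L}$.
\end{proof}

\subsection{Proofs for Section \ref{sec:many}}

\begin{proof}[Proof of Lemma \ref{lem:rec}]
A product of an odd number of distinct coordinates of $u$ has mean zero.
So $\mu^T=0$ when $|T|$ is odd, and we may assume $|T|$ is even.
Let $\kappa_i$ be the mean of a product of $2i$ distinct coordinates.
Multiplying $\sum_lu_l=0$ by a product of $2i+1$ coordinates gives
\begin{equation}
\label{eq:kappa}
\kappa_0=1,\qquad (N-2i-1)\,\kappa_{i+1}=-(2i+1)\,\kappa_i .
\end{equation}
Both coefficients are odd, so \eqref{eq:kappa} extends $\kappa_i$ to negative $i$, and no $\kappa_i$ is zero.

Let $t=|T\cap[2k]|$, and write $(a)_l$ for the falling factorial.
Grouping the sets $J$ by $l=|J\cap T|$ gives, for $0\le j\le k$,
$$ \mu^T_j=\binom{2k}{2j}\sum_{l=0}^{t}\binom tl\frac{(2j)_l\,(2k-2j)_{t-l}}{(2k)_t}\;\kappa_{j+|T|/2-l}. $$
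(A term with a negative index has coefficient zero.)
Put $\Pi_j=\prod_{i=j-D}^{j+D-1}(N-2i-1)$. For $\abs s\le D$, \eqref{eq:kappa} shows that
$$ \kappa_{j+s}=\frac{\kappa_{j-D}}{\Pi_j}\prod_{i=j-D}^{j+s-1}(-2i-1)\prod_{i=j+s}^{j+D-1}(N-2i-1), $$
and the two products together form a polynomial in $j$ of degree $2D$.
Therefore, with $\nu_j=\binom{2k}{2j}\kappa_{j-D}/\Pi_j\ne0$,
the ratio $\mu^T_j/\nu_j$ is a polynomial in $j$ of degree at most $3D<h$.
Its $h$-th finite difference vanishes:
\begin{equation}
\label{eq:diff}
\sum_{l=0}^h(-1)^l\binom hl\frac{\mu^T_{i+l}}{\nu_{i+l}}=0\qquad(0\le i\le k-h).
\end{equation}
For $0\le j<k$ we have $\nu_{j+1}/\nu_j=A_j/B_j$, with the nonzero integers
$$ A_j=-(2k-2j)(2k-2j-1)(2j-2D+1),\qquad B_j=(2j+1)(2j+2)(N-2j-2D-1). $$
For $i\le k-h$ and $0\le l\le h$ define
$$ M_{i,i+l}=(-1)^l\binom hl\prod_{s=0}^{l-1}B_{i+s}\prod_{s=l}^{h-1}A_{i+s}. $$
Multiplying \eqref{eq:diff} by $\nu_i\prod_{s<h}A_{i+s}$ shows that $(M\mu^T)_i=0$.

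For $i>k-h$ put $M_{ii}=1$. All remaining entries of $M$ are zero.
By \eqref{eq:kappa}, $\abs{\kappa_s}\le k^{-s}$ for $0\le s\le k+D$ and large $k$.
So in these last rows $\abs{(M\mu^T)_i}=\abs{\mu_i^T}\le4^kk^{-(k-h-D)}\le k^{-k/2}$.
Finally, negate row $0$ if necessary to make $M_{00}>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:first}]
Start with coordinate vectors $e_0,\dots,e_k$, and let $r_j=\sum_iM_{ij}e_i$ be the columns of $M$.
We will add further coordinates, regarding $w$ as a linear functional and specifying its value on each.
Since $M$ is triangular with nonzero diagonal, we can set $w(e_0)=1$
and solve successively for $w(e_1),\dots,w(e_k)$ so that $w(r_j)=0$ for $1\le j\le k$.
The first two steps write these $r_j$ as sums of short vectors in $\ker w$.

\emph{Step 1: digits.}
Let $q$ be a prime in $[k^{\delta},2k^{\delta}]$, where $\delta\in(0,\frac14)$ is an absolute constant chosen in Step 3.
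Each $M_{ij}$ can be written as $\sum_{l=0}^{L}M_{ijl}\,q^l$ with integers $\abs{M_{ijl}}<q$ and $L=O(1)$.
Introduce coordinates $e_{i,l}$ for $0\le l\le L$, with $e_{i,0}=e_i$ and $w(e_{i,l})=q^lw(e_i)$.
Call them \emph{registers}. We have
$$ q^le_i-e_{i,l}=\sum_{s<l}q^{l-1-s}\,(qe_{i,s}-e_{i,s+1}). $$
So for $j\ge1$, $r_j$ is an integer combination, with coefficients $k^{O(1)}$,
of the vector $\sum_{i,l}M_{ijl}e_{i,l}$ and $O(1)$ vectors $qe_{i,s}-e_{i,s+1}$.
Each of these vectors lies in $\ker w$, involves $O(1)$ registers, and has entries of magnitude at most $q$.

\emph{Step 2: points and lines.}
Split the registers, in order, into blocks of $q^2$, padding the last block with registers on which $w=0$.
Identify the registers of each block with the $q^2$ nonvertical lines $\ell$ of the plane $\mathbb F_q^2$, and write them as $e_\ell$.
Add to the block a coordinate $e_P$ for each of the $q^2$ points $P$, with $w(e_P)=\sum_{\ell\ni P}w(e_\ell)$.
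The total dimension is still $O(k)$. The vectors
$$ d_P=e_P-\sum_{\ell\ni P}e_\ell $$
are short and lie in $\ker w$.

Let $0\le a\le q$, and let $P_1,\dots,P_a$ be the first $a$ points of a line $\ell$. Then
$$ a\,e_\ell+d_{P_1}+\dots+d_{P_a} $$
has all its entries in $\{0,\pm1\}$.
Indeed, the coefficient of $e_\ell$ cancels, and every other line contains at most one of these points.
Negative multiples of $e_\ell$ are handled by negating.
Applying this to each of its $O(1)$ registers,
we write each vector from Step 1 as one short vector of $\ker w$ plus $O(q)$ vectors $\pm d_P$.

Thus $r_j$ is an integer combination, with coefficients $k^{O(1)}$, of $O(q)$ short vectors in $\ker w$,
each supported on $O(1)$ blocks.
Absorb signs into the vectors, repeat each according to its coefficient, and pad with zero vectors. This gives
\begin{equation}
\label{eq:sum}
r_j=\sum_{t=1}^{Q}d_{j,t}\qquad(1\le j\le k)
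\end{equation}
with short $d_{j,t}\in\ker w$ and a common $Q=k^{O(1)}$. We pad so that $Q/M_{00}$ is a power of two, at least $1$.

\emph{Step 3: the map $(j,t)\mapsto d_{j,t}$ is cheap.}
Given $j$ and $t$ in binary, Steps 1 and 2 list the $O(q)$ vectors and their multiplicities,
and running sums of the multiplicities locate $t$.
Each vector is represented by the indices and contents of its $O(1)$ blocks.
This takes time polynomial in $q\log k$ with an absolute exponent, so it has a circuit of such size.
Choose $\delta$ small enough that this size is $O(k)$.
To write the vector out in full, compare the listed indices with each of the $O(k/q^2)$ block positions,
using $O(\log k)$ gates per position.
Then copy the contents on a match, using $O(1)$ gates per coordinate. The total is $O(k)$.

\emph{Step 4: the random vector.}
Define the integer $H=O(k)$ by $2^H=4^kQ/M_{00}$.
Put $e^{(H)}=e_0$, and add coordinates $e^{(0)},\dots,e^{(H-1)}$ with $w(e^{(i)})=2^{i-H}$. Let $e_*=e^{(0)}$.
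The vectors $d^{(i)}=2e^{(i-1)}-e^{(i)}$ are short and lie in $\ker w$. Since $r_0=M_{00}e_0$,
\begin{equation}
\label{eq:tele}
\sum_{i=1}^H2^{-i}d^{(i)}=e_*-2^{-H}e_0=e_*-\frac{r_0}{4^kQ}.
\end{equation}
The seed consists of a fair coin, $H$ further fair bits, a uniform subset $J\subseteq[2k]$, and a uniform $t\in[Q]$.
\begin{itemize}
\item On heads, $\xi=1$. If the first $1$ among the $H$ bits is in position $i$, then $Z=2d^{(i)}$. If there is no $1$, then $Z=0$.
\item On tails, $\xi=-u_J$. If $|J|=2j$ for some $j\ge1$, then $Z=2d_{j,t}$. Otherwise $Z=0$.
\end{itemize}
These maps are cheap, by Step 3 and because finding the first $1$, counting ones and taking parities all have linear-size circuits.
By \eqref{eq:sum}, \eqref{eq:tele} and $\psi_0=1$,
$$ \EE[\xi Z\mid u]=e_*-\frac1{4^kQ}\sum_{j=0}^k\psi_j(u)\,r_j . $$
Hence $\EE[(e_*-\xi Z)u_T]=M\mu^T/(4^kQ)$, padded with zeros, and Lemma \ref{lem:rec} gives the bound.
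Finally, multiply $w$ by $2^H$ so that $w(e_*)=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:all}]
Let $a_0$ be uniform on $\{\pm1,\dots,\pm D\}$, let $a_1,\dots,a_D$ be uniform on $\{0,\dots,D\}$,
and let $\omega_1,\dots,\omega_D$ be copies of the seed of Lemma \ref{lem:first}.
These variables and $u$ are mutually independent.
For a positive integer $B=O(1)$ chosen below, put
$$ Y_i=Ba_iZ(\omega_i),\qquad X=a_0e_*+Y_1+\dots+Y_D . $$
Then $w^\top X=a_0\ne0$, and $X$ is an integer vector with $\norm X_\infty\le R$ for some integer $R=O(1)$.

\emph{Step 1: three interpolation identities.}
There are rational-valued functions $\theta$ and $\beta$ such that, for every univariate polynomial $p$ of degree at most $D$,
\begin{equation}
\label{eq:interp}
\EE[\sgn(a_0)\,p(a_0)]=\EE[\theta(a_0)\,p'(a_0)],\qquad \EE[\beta(a_1)\,p(a_1)]=p'(0).
\end{equation}
The second identity is Lagrange interpolation at $D+1$ nodes.
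In the first, the left side vanishes on constants.
It is therefore a linear functional of $p'$, which can be interpolated from the $2D$ values of $a_0$.

Next define
$$ \zeta(a_2,\dots,a_D)=\sum_{l=0}^{D-1}(-1)^{D-l-1}\binom Dl\prod_{i=l+2}^{D}\big((D+1)\,\mathbf 1[a_i=0]\big). $$
For every polynomial $F$ on $\RR^K$ of degree at most $D-1$,
\begin{equation}
\label{eq:drop}
\EE[\zeta\,F(Y_2+\dots+Y_D)]=\EE\,F(Y_1+\dots+Y_D).
\end{equation}
To see this, let $\varphi(l)=\EE F(Y_1+\dots+Y_l)$.
Expand each monomial, and group the terms by which of their indices coincide.
Since the $Y_i$ are i.i.d., this shows that $\varphi$ is a polynomial in $l$ of degree at most $D-1$.
Its $D$-th difference vanishes, so $\varphi(D)=\sum_{l<D}(-1)^{D-l-1}\binom Dl\varphi(l)$.
This sum is the left side of \eqref{eq:drop}.

\emph{Step 2: reweighting.}
The function $\Gamma=\theta(a_0)\beta(a_1)\zeta(a_2,\dots,a_D)$ is determined by $D$ alone.
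Fix an integer $B\ge2\max\abs\Gamma$. With $\xi=\xi(\omega_1,u_1,\dots,u_{2k})$, let
$$ \lambda=1-\sgn(a_0)\,\xi\,\Gamma/B\;\in\;[\tfrac12,\tfrac32]. $$
Let $F$ now be a polynomial on $\RR^K$ of degree at most $D$, and put $G=\EE[\theta(a_0)\nabla F(X)]$.
Recall that $X$ and $a_0$ are independent of $u$. Averaging first over $a_0$ and using \eqref{eq:interp},
$$ \EE[\sgn(a_0)F(X)\mid u]=e_*^\top G. $$
Averaging first over $a_1$ and using \eqref{eq:interp}, and then applying \eqref{eq:drop} for each value of $a_0$,
$$ \EE[\xi\,\Gamma F(X)/B\mid u]
=\EE[\xi Z(\omega_1)\mid u]^\top\,\EE\big[\theta(a_0)\,\zeta\,\nabla F(a_0e_*+Y_2+\dots+Y_D)\big]
=\EE[\xi Z\mid u]^\top G. $$
Subtracting, multiplying by $u_T$ and applying Lemma \ref{lem:first} gives, for $|T|\le D$,
\begin{equation}
\label{eq:small}
\big|\EE[\lambda\sgn(a_0)F(X)\,u_T]\big|=\big|\EE[(e_*-\xi Z)u_T]^\top G\big|\le k^{-k/2}\norm G_1 .
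\end{equation}

\emph{Step 3: bits.}
Encode each $X_i$ by signs $v_{i,1},\dots,v_{i,2R}$, of which $R+X_i$ are positive,
arranged by an independent uniform permutation. Let
$$ \Delta(v)=\tfrac12\sum_{i,l}w_iv_{i,l}, $$
so that $\Delta(v)=w^\top X=a_0$.
By symmetrization, the conditional mean of a product of $s$ distinct signs from the $i$-th group
is a polynomial in $X_i$ of degree at most $s$, determined by $s$ and $R$.
So for $|T'|\le D$ we have $\EE[v_{T'}\mid X]=F(X)$,
where $F$ has degree at most $D$, involves at most $D$ variables, and has coefficients $O(1)$.
For this $F$, $\norm G_1=O(1)$.

\emph{Step 4: the predicate.}
The number $\lambda/2$ lies in a finite set of rationals determined by $D$.
So acceptance with probability exactly $\lambda/2$ can be implemented with a uniform integer from a range of size $O(1)$.
Let $\omega$ encode this integer, the $a_i$, the $\omega_i$ and the $K$ permutations, with one valid encoding for each outcome.
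The predicate $\cC$ checks that $\omega$ is valid, that $v$ is the string it generates, and that the acceptance test passes.
It uses $O(1)$ cheap maps and $O(1)$ further gates per coordinate, so it is cheap.

Property 1 holds because $\lambda>0$ and $a_0\ne0$.
The distribution proportional to $\pi$ is the law of $(u,v)$ conditioned on acceptance. Hence
$$ \EE_\pi[\sgn(\Delta(v))\,u_Tv_{T'}]=\EE[\lambda\sgn(a_0)F(X)u_T]\,/\,\EE\lambda , $$
and property 2 follows from \eqref{eq:small} and $\EE\lambda\ge\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mask}]
We use $0/1$ variables, which differ from $\pm1$ variables by an affine substitution.
Assume that the circuit consists of NOT gates and of AND gates with two distinct inputs.
Call its inputs and gates \emph{wires}.
For each wire $\rho$ introduce variables $\rho^0,\dots,\rho^D$, its \emph{shares}, whose parity represents its value.
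The bits of $\omega$ appear only through their shares.
The shares describe an accepting computation on $y$ exactly when the following hold modulo $2$:
\begin{align*}
&\textstyle y_i+\sum_l\rho^l\equiv0 &&\text{if $\rho$ is the input $y_i$,}\\
&\textstyle \sum_l\rho^l+\sum_l\rho_1^l\equiv1 &&\text{if $\rho=\neg\rho_1$,}\\
&\textstyle \sum_l\rho^l+\sum_{l,l'}\rho_1^l\rho_2^{l'}\equiv0 &&\text{if $\rho=\rho_1\wedge\rho_2$,}\\
&\textstyle \sum_l\rho^l\equiv1 &&\text{if $\rho$ is the output.}
\end{align*}
For each product introduce two variables $s,s'$ and the equation $\rho_1^l+\rho_2^{l'}=2s+s'$.
It has a unique solution, in which $s$ is the product.
Each congruence now reads $t_1+\dots+t_r\equiv b$, where the $t_i$ are variables, $b\in\{0,1\}$, and $D<r=O(1)$.

Replace each congruence by the following gadget.
Give every edge of the complete graph on $[r]$ a new variable $z_{ij}=z_{ji}$.
At each vertex $i$ impose, with further new variables $z'_{il}$,
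$$ t_i+b\,\mathbf 1[i=1]+\sum_{j\ne i}z_{ij}=\sum_{l=1}^r2^lz'_{il}. $$
This says that the left side is even, and it determines the $z'_{il}$ from $t_i$ and the edges at $i$.
The whole system has $O(k)$ new variables.

Recall that in a connected graph with $r'$ vertices and $e'$ edges,
the number of edge sets with prescribed degree parities is $2^{e'-r'+1}$ if these parities have even sum, and zero otherwise.
So a gadget has a fixed positive number of solutions if its congruence holds, and none if it fails.
A solution of the whole system is thus specified by an accepted $\omega$,
one of $2^D$ sharings for each wire, and a solution of each gadget. This proves property 1.

For property 2, consider a gadget whose congruence holds, and a set $I$ of at most $D$ of its vertices.
The other vertices form a nonempty complete graph.
By the same count, every assignment to the edges meeting $I$ that satisfies the parities at $I$
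extends to a solution in equally many ways.
Hence, in a uniform solution, the joint law of these edges and of the $z'_{il}$ with $i\in I$ depends only on $(t_i)_{i\in I}$.

Now say that a share or a bit of $y$ \emph{touches} itself,
and that the variables $s,s'$ touch the two shares defining them.
Say that $z'_{il}$, and $z_{ij}$ for $i<j$, touch whatever $t_i$ touches.
Every variable touches at most one bit of $y$ and at most one share of each wire.
Given $y$ and all the shares, the gadgets are independent.
By the previous paragraph, the conditional mean of the $\pm1$ parity $z_T$ is then a fixed function, bounded by $1$,
of the bits and shares touched by $T$.

At most $D$ shares of each wire are touched.
Given $y$ and any accepted $\omega$, the touched shares are therefore independent uniform bits.
Averaging over them leaves a function of the touched bits of $y$ alone, and there are at most $|T|$ of those.
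\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:pair}]
Apply Lemma \ref{lem:mask} to the predicate of Lemma \ref{lem:all}, with $y=(u_1,\dots,u_{2k},v)$.
The attributes are $x=(u,v,z)$, and there are $4k^2+O(k)\le5k^2$ of them.
Let $S$ be the set of $x$ satisfying the resulting equations together with $\sum_iu_i=0$.
Every $u\in\cU$ extends to a point of $S$, and $(v,z)$ has $O(k)$ coordinates.
So $\Pr[S]\ge2^{-O(k)}/(N+1)>2^{-C_Dk}$ for a suitable $C_D$.

Write the equations as $L_i(x)=0$ with integer coefficients.
Let $\Lambda=\sum_iW^iL_i$ for an integer $W>2\max_{i,x}\abs{L_i(x)}$.
Then $\Lambda$ is integer-valued and vanishes exactly on $S$.
Define $f^\pm$ by \eqref{eq:pair}, with $\eta\max\abs\Delta<1$.
These halfspaces agree off $S$. On $S$ we have $\Delta\ne0$ and $f^\pm=\pm\sgn\Delta$.
So they disagree exactly on $S$, and
$$ \hat f^+(T)-\hat f^-(T)=2\Pr[S]\;\EE[\sgn(\Delta(v))\,x_T\mid S]. $$

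Let $|T|\le D$. By Lemma \ref{lem:mask}, the law of $(u,v)$ given $S$ is proportional to $\pi$.
By the same lemma, averaging $x_T$ over $z$ leaves a function of at most $D$ coordinates of $(u,v)$, bounded by $1$.
That function is a combination of at most $2^D$ parities of order at most $D$, with coefficients in $[-1,1]$.
Lemma \ref{lem:all} bounds the displayed difference by $O(k^{-k/2})$, which is at most $k^{-k/3}$ for large $k$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
\emph{Lower bound.}
We may assume $C_D\ge3$. Let $k=\lfloor\log(c/\epsilon)/C_D\rfloor$, so that $5k^2\le n$.
Take $f^\pm$ from Thm.~\ref{thm:pair}, padded with irrelevant variables.
At a point where they differ, a classifier's two losses sum to $p+2c(1-p)\ge2c$. Hence
$$ \ell_c(p,g;f^+)+\ell_c(p,g;f^-)>2c\,2^{-C_Dk}\ge2\epsilon, $$
and no output succeeds for both targets.
A successful learner's two output distributions are therefore at total variation distance at least $1/3$.

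Fix the learner's coins and history.
Its view of the next example is a label $y\in\{\pm1\}$ and a leaf $E$ of a decision tree of depth at most $D$,
where the tree may depend on $y$.
There are at most $2^{D+1}$ views, and under the target $f$ each has probability $\frac12\EE[\mathbf 1_E(1+yf)]$.
The Fourier expansion of $\mathbf 1_E$ has degree at most $D$, and its coefficients have absolute sum $1$.
So the two laws of the view are within $2^Dk^{-k/3}$ in total variation.
Coupling the two runs one example at a time shows that $m$ examples give distance at most $m2^Dk^{-k/3}$.
Thus $m\ge k^{k/3}/(3\cdot2^D)$, which is at least $(1/\epsilon)^{a_D\log\log(1/\epsilon)}$
for $a_D=1/(4C_D)$ and small $\epsilon$.

\emph{Upper bound.}
Let $k=\lceil\log(8/\epsilon)\rceil$ and $\tau=k^{-21k}$.
Estimate each of the $n+1$ entries of $\vb$ by its empirical mean on $\lceil3(n+1)/\tau^2\rceil$ examples.
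Then $\EE\lVert\hat\vb-\vb\rVert^2\le\tau^2/3$, so $\lVert\hat\vb-\vb\rVert<\tau$ with probability at least $2/3$.
In that case the minimizer of $\gamma$ has loss at most $V(\tau)\le\epsilon$, by Obs.~\ref{obs:weak} and Prop.~\ref{prop:upper}.
The number of examples is $O(n^2k^{42k})$.
\end{proof}

\subsection{Ancillary Results}

\begin{lem}
\label{lem:lcd}
Let $k\ge1$ be an integer and $0<\eta\le1$.
Suppose that $\Pr[\,\abs{\vx^\top\sigma}\le1\,]\ge2^{-k}$ and $\norm\sigma>(1100\,k^{3/2}/\eta)^{k+1}$.
Then $\norm{t\sigma-z}\le\eta$ for some $t\in(0,\frac12]$ and some nonzero $z\in\ZZ^{n+1}$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:lcd}]
Write $\{a\}$ for the vector $a$ minus a nearest integer vector.
The function
$$ s\;\mapsto\;\int_{-1}^1(1-\abs t)\cos(\pi ts)\,dt=\Big(\frac{\sin(\pi s/2)}{\pi s/2}\Big)^2 $$
is nonnegative, and is at least $2/5$ on $[-1,1]$.
Take its expectation at $s=\sum_i\pm\sigma_i$, and use $\abs{\cos\pi a}\le e^{-a^2}$ for $\abs a\le\frac12$. This gives
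$$ \int_0^1e^{-\norm{\{t\sigma\}}^2}dt\ge2^{-k}/5 . $$
With $R=\sqrt{k+3}\le2\sqrt k$ we have $e^{-R^2}\le2^{-k}/20$.
So the set $E=\{t\in[0,1]:\norm{\{t\sigma\}}\le R\}$ has measure at least $2^{-k-3}$.

Let $I$ be a maximal set of indices such that the subset sums of $(\sigma_j)_{j\in I}$ are pairwise more than $1$ apart.
Given the other signs, at most one choice of signs on $I$ puts $\sum_i\pm\sigma_i$ in $[-1,1]$, so $|I|\le k$.
By maximality, every $\sigma_i$ is within $1$ of a combination of the $\sigma_j$, $j\in I$, with coefficients in $\{0,\pm1\}$.
That is,
$$ \sigma=r+\sum_{j\in I}\sigma_j\,a^{(j)},\qquad \norm r_\infty\le1,\quad a^{(j)}\in\{0,\pm1\}^{n+1}. $$
Let $U$ be the span of $r$ and the $a^{(j)}$. It has dimension at most $k+1$.

Cut $[0,1]$ into $4k+4$ equal intervals.
Classify $t\in E$ by the intervals containing $t$ and the numbers $t\sigma_j\bmod1$, $j\in I$.
Some class $E'$ has measure at least $2^{-k-3}(4k+4)^{-k-1}$. Fix $t_0\in E'$.
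For $t\in E'$, the vector $(t-t_0)\sigma$ is congruent modulo $\ZZ^{n+1}$
to a combination of $r$ and the $a^{(j)}$ with coefficients of magnitude at most $1/(4k+4)$.
The entries of this combination have magnitude at most $\frac14$, so it equals $\{(t-t_0)\sigma\}$.
Thus $\{(t-t_0)\sigma\}$ lies in $U$, and its norm is at most $2R$ because $t,t_0\in E$.

The ball of radius $2R$ in $U$ is covered by $(1+8R/\eta)^{k+1}$ balls of radius $\eta/2$.
One of these contains $\{(t-t_0)\sigma\}$ for a subset of $E'$ of measure at least
$$ \rho=2^{-k-3}\big[(4k+4)(1+8R/\eta)\big]^{-k-1}\;\ge\;2\,(1100\,k^{3/2}/\eta)^{-k-1}. $$
Two elements of this subset differ by some $t\in[\rho/2,\frac18]$,
and $t\sigma$ is then within $\eta$ of an integer vector $z$.
Since $t\norm\sigma>1\ge\eta$, we have $z\ne0$.
\end{proof}

\end{document}
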